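# Distributed Network Monitoring and Multicommodity Flows in Near-Optimal Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a dual pair of covering and packing problems in a directed network with $m$ links and $k$ commodities, whose paths have length at most $L$:

- *Passive Commodity Monitoring*: choose the cheapest link frequencies that measure every such path.
- *Maximum Throughput Multicommodity Flow*: route the most profitable flow on such paths within the link capacities.

Awerbuch and Khandekar (PODC 2007) compute $(1+\epsilon)$-approximate solutions to both problems in $\tilde O(L^3/\epsilon^4)$ synchronous rounds. We give a deterministic algorithm that needs $\tilde O(L/\epsilon)$ rounds and sends $O(k)$ words per link in each round. The length bound is respected exactly, and the number of rounds does not depend on the capacities or the demands. We also exhibit instances with $\Theta(1/\epsilon)$ commodities on which both problems require $\Omega(L/\epsilon)$ rounds, even with unbounded messages. The worst-case convergence time is therefore optimal up to poly-logarithmic factors.

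**Keywords:** distributed algorithms, length-constrained flows, network monitoring, operator splitting

## 1. INTRODUCTION

In *Passive Flow Monitoring* (PFM), routers sample the traffic on their links. Each sample has a cost, and every route that a commodity may take must be sampled often enough. This is a covering problem with one constraint per route. Its solutions are also known as *moving cuts* [11].

Its dual is *Maximum Throughput Multicommodity Flow* (MCF) on short paths, which asks for high throughput under a hard limit on latency. Awerbuch and Khandekar [1] showed that routers can solve both problems locally, in time cubic in the path length. We show that the right dependence is linear, both in the path length and in $1/\epsilon$, up to poly-logarithmic factors.

### 1.1 Distributed ROUTERS Model

We use the ROUTERS model of [1]. The network is a directed graph $G=(V,E)$ with $n$ routers and $m$ links, without parallel links. In each synchronous round, the two endpoints of every link can exchange messages. A router knows the commodities, the data of its own links, and the parameters $m,k,L,\epsilon$. An upper bound may be used in place of $m$.

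As in [1], local computation uses real arithmetic, including exponentials. Only short messages cross a link: a *word* is one input number or an integer of $O(\log(mkLCD/\epsilon))$ bits, with $C$ and $D$ defined below.

**Complexity measures.**

- The *convergence time* is the number of rounds.
- The *message congestion* is the largest number of words sent over a link.
- The *space* is the number of values that a router stores per incident link.
- The *computation* is the total number of operations on real numbers at all routers.

The notation $\tilde O$ hides poly-logarithmic factors only. Unlike in [1], it hides no power of $1/\epsilon$.

### 1.2 Passive Commodity Monitoring Problem

Link $e$ has a cost $c_e\in[1,C]$ and an integer length $\ell_e\ge1$. Commodity $i$ has a demand $d_i\in[1,D]$ and disjoint sets $S_i$ and $T_i$ of sources and sinks. An integer $L\ge2$ is given. The setting of [1] is the case of unit lengths and one source and one sink per commodity.

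Let $\mathcal P_i$ be the set of paths from $S_i$ to $T_i$ of length at most $L$. Paths need not be simple, and links are counted with multiplicity.

**Objective.** Find frequencies $x_e\ge0$ that solve

$$\min\sum_e c_ex_e\qquad\text{s.t.}\quad\sum_{e\in p}x_e\ge d_i\quad\forall i,\ p\in\mathcal P_i.\tag{1}$$

### 1.3 Maximum Multicommodity Flow Problem

Now read $c_e$ as a capacity and $d_i$ as the profit per unit of flow.

**Objective.** Find flows $f_{i,p}\ge0$ that solve

$$\max\sum_i d_i\sum_{p\in\mathcal P_i}f_{i,p}\qquad\text{s.t.}\quad\sum_i\sum_{p\in\mathcal P_i:\,e\in p}f_{i,p}\le c_e\quad\forall e.\tag{2}$$

As in [1], each link outputs the total flow of each commodity through it.

The programs (1) and (2) are dual, and we write OPT for their common value. Call a router *inner* for commodity $i$ if it lies outside $S_i\cup T_i$. We keep in $\mathcal P_i$ only the paths whose intermediate routers are inner. Every other path contains one of these, so neither OPT nor the feasible set of (1) changes.

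### 1.4 Our results

**THEOREM 1.1 (MAIN).** *Let $0<\epsilon\le1$. The deterministic algorithms of Sections 3 and 4 compute, in the* ROUTERS *model, a feasible solution of (1) of cost at most $(1+\epsilon)\mathrm{OPT}$ and a feasible solution of (2) of profit at least $\mathrm{OPT}/(1+\epsilon)$.*

- *The convergence time is*
$$O\!\left(\frac L\epsilon\cdot\log^6L\cdot\log\frac{mkL}{\epsilon}\right).$$
- *Each link carries $O(k)$ words per round, so the message congestion is $\tilde O(kL/\epsilon)$.*
- *For unit lengths, the space is $\tilde O(kL)$ and the computation is $\tilde O(mkL^2/\epsilon)$.*

**THEOREM 1.2.** *For all $L\ge2$ and $0<\epsilon\le1/100$, there are instances with unit lengths and $k=\Theta(1/\epsilon)$ source-sink pairs on which any $(1+\epsilon)$-approximation algorithm for (1), or for (2), needs $\Omega(L/\epsilon)$ rounds in the worst case. This holds even with unbounded messages, and for randomized algorithms with success probability above $1/2$.*

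Suppose that the input is integral and $k,L,C,D,1/\epsilon$ are polynomial in $n$. Then a word has $O(\log n)$ bits, and Theorem 1.1 gives $\tilde O(kL/\epsilon)$ rounds in the CONGEST model. For a single commodity this is $\tilde O(L/\epsilon)$.

| Reference | Rounds | Messages | Space | Computation |
|---|---|---|---|---|
| [1] | $\tilde O(L^3/\epsilon^4)$ | $\tilde O(kL^3/\epsilon^4)$ | $\tilde O(kL)$ | $\tilde O(mkL^3/\epsilon^4)$ |
| Theorem 1.1 | $\tilde O(L/\epsilon)$ | $\tilde O(kL/\epsilon)$ | $\tilde O(kL)$ | $\tilde O(mkL^2/\epsilon)$ |
| Theorem 1.2 | $\Omega(L/\epsilon)$ | | | |

*Figure 1: Bounds for PFM and MCF with unit lengths. The powers of $\epsilon$ for [1] come from its number of steps. Its round bound also depends on $\log C$ and $\log D$, and ours does not.*

### 1.5 Existing work

**Length-constrained flows.** The algorithm of [1] runs multiplicative weights over all paths, implicitly. It takes $\tilde O(L^2/\epsilon^4)$ steps, each a dynamic program of $O(L)$ rounds. Haeupler, Hershkowitz and Saranurak [11] compute a single-commodity flow and a moving cut in $\tilde O(L^{17}/\epsilon^9)$ randomized CONGEST rounds. Their flow is a combination of few integral flows, a property that ours lacks. Haeupler et al. [12] reach parallel depth $\tilde O(\mathrm{poly}(L,1/\epsilon))$ for $k$ commodities. The recent broadcast algorithm of [21] finds short paths by convex optimization, with a penalty on long paths in place of a hard bound. The older local algorithms of Awerbuch and Leighton [2, 3] move flow along differences of node potentials, as ours does, but their round bounds grow polynomially with $m$.

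**General packing and covering.** With unbounded messages and space, routers can collect and solve whole clusters of the program, as in Kuhn, Moscibroda and Wattenhofer [15]. The difficulty lies in using little bandwidth. For explicit sparse programs, Li, Ouyang and Wang [16] obtain a $1/\epsilon^2$ rate in CONGEST, and Cohen and Roghani [5] obtain a $1/\epsilon$ rate for fractional matching. Diakonikolas and Kornowski [7] solve general packing and covering programs with $\tilde O(1/\epsilon)$ matrix-vector products. For (1) and (2), however, the logarithm of the matrix size can be of order $L\log n$, and a product takes order $L$ rounds. Even an implicit implementation at their stated iteration count would give only $\tilde O(L^2/\epsilon)$ rounds.

**Techniques.** We give every router one potential for each commodity and each path length. This yields a bilinear game in which only neighbors interact. Exchanging whole strategies would cost $kL$ words per link in every round. In a dyadic representation the potentials have small $\ell_1$-norm. We show that one can then exchange just *two coordinates per commodity in each step* and still have error inversely proportional to the number of steps. A local doubling rule finds the unknown scale of the flow on each link. This protocol (Lemma 2.1) and its application to (1) and (2) are our technical contribution.

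Several ingredients are borrowed:

- The basic step is of Douglas–Rachford type [17, 13]. Related decoupled and asynchronous methods appear in [18, 6].
- The hyperbolic cosine potential is standard in online learning [10], and paying for a doubling with negative regret resembles reward doubling [20].
- Sending the largest accumulated coordinate is used in sparsified gradient descent [19]. We bound the backlog by the cup-game argument of Dietz and Sleator [8].
- The dyadic representation of prefix sums is folklore; see [9].
- Theorem 1.2 extends the $\Omega(1/\epsilon)$ bound of Bartal, Byers and Raz [4] to this setting.

## 2. AN ALGORITHM FOR BILINEAR GAMES ON NETWORKS

Section 2.1 defines an abstract game, and Section 2.2 gives a distributed algorithm for it. Sections 3 and 4 apply the algorithm to our two problems.

### 2.1 The framework

There are *max-agents* and *min-agents*, each with a nonempty compact convex set of strategies. We write $g$ for the joint strategy of the max-agents and $y$ for that of the min-agents. A *channel* $\kappa$ joins a max-agent to a min-agent. It has a linear map $a_\kappa$ from the strategies of the first to $\mathbb R^N$, and a linear map $w_\kappa$ from the strategies of the second to $\mathbb R^N$. The payoff is

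$$\Lambda(g,y)=\sum_\kappa\langle a_\kappa(g),w_\kappa(y)\rangle .$$

We assume the following for some $h\ge2$ with $N\le2^h$.

- **(A1)** Always $\|w_\kappa(y)\|_1\le h$ and $\|a_\kappa(g)\|_1\le h\|a_\kappa(g)\|_\infty$.
- **(A2)** The channels of each max-agent come in pairs, and the two channels of a pair have the same map $a_\kappa$. From any strategy, the agent can move to one that makes $a_\kappa$ zero on a chosen pair and leaves it unchanged on its other channels.

### 2.2 The distributed algorithm

The algorithm runs for $R$ steps and uses the constants

$$B=54h^2,\qquad W=3hB,\qquad K=2hW,\qquad\eta=\frac1{3K}=\Theta(h^{-4}).$$

We drop the subscript $\kappa$ when the channel is clear. The two ends of a channel share a *scale* $F$, initially a given number $F^0>0$. They also share a vector $q=(q^a,q^w)\in\mathbb R^N\times\mathbb R^N$, initially zero. For each of the $N$ indices $I$, write $q_I=(q^a_I,q^w_I)$, and likewise for other vectors in $\mathbb R^{2N}$. Define

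$$\Psi_I=\frac{\cosh q_I^a+\cosh q^w_I}{2N},\qquad\Psi(q)=\sum_I\Psi_I,\qquad\hat z=(\hat z^a,\hat z^w)=\nabla\Psi(q).$$

Note that $\Psi(0)=1$ and $\|\hat z_I\|_1\le\Psi_I$. The vector $\hat z$ is the shared estimate of $(a_\kappa(g)/F,\,w_\kappa(y))$. Each end also keeps a private *pending sum* and a private *backlog* for every index, initially zero. To *clear* an index is to reset these numbers at both ends. Finally, let $M(\alpha,\omega)=(\alpha+\omega,\ \omega-\alpha)$.

> **Repeat** for $R$ steps:
>
> 1. **Respond.** Each max-agent chooses a strategy minimizing $\sum F\|a_\kappa(g)/F-(\hat z^a+\hat z^w)\|_2^2$. Each min-agent chooses a strategy minimizing $\sum F\|w_\kappa(y)-(\hat z^w-\hat z^a)\|_2^2$. Each sum is over the agent's own channels.
> 2. **Accumulate.** On each channel let $z=(z^a,z^w)=(a_\kappa(g)/F,\,w_\kappa(y))$. Let $\tilde z$ be $z$ rounded toward zero to multiples of $1/R$. For every index $I$:
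>    - the max-end adds $\tilde z^a_I$ to its pending sum and $|z^a_I|+\Psi_I$ to its backlog;
>    - the min-end adds $\tilde z^w_I$ to its pending sum and $|z^w_I|$ to its backlog.
> 3. **Refresh.** Each end announces one index at which its backlog is largest. For each distinct announced index $I$, the ends exchange their pending sums and set
> $$q_I\leftarrow q_I+\eta\sum M(\tilde z_I-\hat z_I),$$
> where the sum is over the steps since $I$ was last cleared (or since the start). They then clear $I$.
> 4. **Rescale.** If $\Psi(q)\ge B$, the ends set $F\leftarrow2F$ and $q\leftarrow0$, and clear all indices.
>
> **Output** the averages $\bar g$ and $\bar y$ of the $R$ responses.

*Figure 2: The distributed algorithm for the game.*

Since $\hat z_I$ is constant between clearings of $I$, both ends can evaluate the update in line 3. Let $\log^+s=\log_2\max\{1,s\}$.

**LEMMA 2.1.** *Assume (A1) and (A2). In each step, a channel carries $O(1)$ integers of $O(h+\log R)$ bits, in two rounds. For all strategies $g_*$ and $y_*$, with $\mu_\kappa=\|a_\kappa(g_*)\|_\infty$,*

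$$\Lambda(g_*,\bar y)-\Lambda(\bar g,y_*)\le\frac{9h^2}{\eta R}\sum_\kappa\left(F^0_\kappa+\mu_\kappa\Big(2+\log^+\frac{\mu_\kappa}{F^0_\kappa}\Big)\right).$$

The error depends on the size of the comparison strategy $g_*$, and not on the size of the strategy sets. This is why large unused capacities will do no harm.

### 2.3 Proof of Lemma 2.1

Fix $g_*$ and $y_*$. For a given step and channel, put

$$z_*=(a_\kappa(g_*)/F,\ w_\kappa(y_*)),\qquad r=M(z-\hat z),\qquad\tilde r=M(\tilde z-\hat z),$$

and define the concave function $\mathcal E(s)=\langle z_*-\hat z,s\rangle-\frac12\|s\|_2^2$. We first split the error of a step among the channels.

**LEMMA 2.2.** *The responses $g,y$ of any step satisfy $\Lambda(g_*,y)-\Lambda(g,y_*)\le\sum_\kappa F\,\mathcal E(r)$.*

PROOF. Write $(\alpha,\omega)=z-\hat z$. The first-order optimality conditions of line 1, summed over the agents, are

$$\sum_\kappa F\langle z_*^a-z^a,\ \alpha-\hat z^w\rangle\ge0,\qquad\sum_\kappa F\langle z_*^w-z^w,\ \omega+\hat z^a\rangle\ge0.$$

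By the definition of $\Lambda$,

$$\Lambda(g_*,y)-\Lambda(g,y_*)=\sum_\kappa F\big(\langle z_*^a-z^a,z^w\rangle-\langle z^w_*-z^w,z^a\rangle\big).$$

Adding the two nonnegative sums to the right side turns it into $\sum_\kappa F\langle z_*-z,r\rangle$. Finally, $\langle z-\hat z,r\rangle=\|\alpha\|_2^2+\|\omega\|_2^2=\frac12\|r\|_2^2$, so $\langle z_*-z,r\rangle=\mathcal E(r)$. □

Next we show that no index is neglected for too long.

**LEMMA 2.3 (BACKLOG INVARIANT).** *In line 2 of every step, $\|z\|_1+\Psi(q)\le W$ on every channel. At all times, the two backlogs of any index add up to at most $K$.*

PROOF. By line 4, every step starts with $\|\hat z\|_1\le\Psi(q)<B$. Consider a pair of channels $\kappa_1,\kappa_2$ whose common vector in this step is $a$. The optimality condition for the move in (A2) gives

$$\|a\|_2^2\Big(\frac1{F_{\kappa_1}}+\frac1{F_{\kappa_2}}\Big)\le\sum_{\kappa\in\{\kappa_1,\kappa_2\}}\langle a,\hat z^a_\kappa+\hat z^w_\kappa\rangle\le2B\|a\|_\infty .$$

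Thus $\|a\|_\infty\le2BF$ on both channels, and (A1) gives $\|z^a\|_1\le2hB$. In one step, the max-end therefore adds at most $2hB+B$ to its backlogs in total, and the min-end adds at most $h$. These amounts sum to at most $W$, which proves the first claim.

For the second claim, it suffices to show that an end that adds at most $\beta$ per step never has a backlog above $2h\beta$. Let $H_j=1+\sum_{l=j+1}^N1/l$. We show by induction on the steps that, between steps, the $j$ largest backlogs have average at most $\beta H_j$, for every $j$.

Let $j<N$. After line 2, the $j+1$ largest backlogs have average at most $\beta H_{j+1}+\beta/(j+1)=\beta H_j$. Once the largest is cleared, the $j$ largest that remain have no greater average. For $j=N$, the total after line 2 is at most $(N+1)\beta$, and clearing the largest leaves at most $(1-1/N)(N+1)\beta\le N\beta$. Any further clearing only helps.

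Hence no backlog ever exceeds $\beta(H_1+1)\le\beta(2+\ln N)\le2h\beta$. □

In particular, a pending sum is a multiple of $1/R$ of absolute value at most $K$. This proves the claim about messages in Lemma 2.1.

An *epoch* of a channel is a maximal run of steps that use the same scale $F$. It is *complete* if it ends with a rescaling.

**LEMMA 2.4.** *Over an epoch with scale $F$, the sum of $F\,\mathcal E(r)$ is at most $\frac{9h^2}\eta(\mu_\kappa+F)$. If the epoch is complete, the sum is at most $\frac{9h^2}\eta(\mu_\kappa-2F)$.*

PROOF. For the analysis only, imagine that the last step of the epoch also refreshes the unannounced indices. Let $q^+$ be the resulting vector, before any reset. Then $q^+=\eta\sum\tilde r$, summed over the epoch.

The refreshes of an index $I$ cut the epoch into *windows*, on which $\hat z_I$ and $\Psi_I$ are constant. For a window of $\nu$ steps, Lemma 2.3 gives

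$$\sum_{\text{window}}\|z_I\|_1+\nu\Psi_I\le K .$$

So the refresh changes each coordinate of $q_I$ by at most $\eta K=1/3$. For $|\delta|\le1/3$, the values $\cosh s$ and $\cosh(s+\delta)$ are within a factor $e^{1/3}<2$. Taylor's theorem then gives $\cosh(s+\delta)\le\cosh s+\delta\sinh s+\delta^2\cosh s$. Thus the refresh increases $\Psi_I$ by at most

$$\eta\sum_{\text{window}}\langle\hat z_I,\tilde r_I\rangle+\eta^2\Psi_I\Big\|\sum_{\text{window}}\tilde r_I\Big\|_2^2\ \le\ \eta\sum_{\text{window}}\Big(\langle\hat z_I,\tilde r_I\rangle+\tfrac12\|\tilde r_I\|_2^2\Big).$$

Here we used Cauchy–Schwarz and $\eta\nu\Psi_I\le1/3$. Now sum over all windows and indices. Since $z_*$ is constant during the epoch,

$$\eta\sum_{\text{epoch}}\mathcal E(\tilde r)\le\langle z_*,q^+\rangle+1-\Psi(q^+).\tag{3}$$

Next we account for the rounding. We have $\|r-\tilde r\|_\infty\le2/R$, $\|\hat z\|_1\le W$ and $\|\tilde r\|_1\le2W$. By concavity,

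$$\mathcal E(r)-\mathcal E(\tilde r)\le\langle z_*-\hat z-\tilde r,\ r-\tilde r\rangle\le\frac2R\big(\|z_*\|_1+3W\big).$$

Over at most $R$ steps these terms total at most $(\|z_*\|_1+1)/\eta$, because $1/\eta=6hW$.

The last step of the epoch starts with $\Psi(q)<B$, so $\|q^+\|_\infty\le\ln(4NB)+1/3\le8h-1$. By (A1), $F\|z_*\|_1\le h\mu_\kappa+hF$. Combining these facts with (3),

$$\eta\sum_{\text{epoch}}F\,\mathcal E(r)\le F\big(8h\|z_*\|_1+2-\Psi(q^+)\big)\le9h^2(\mu_\kappa+F)-F\,\Psi(q^+).$$

This gives the first bound. In a complete epoch the actual potential reaches $B$, and the imagined refreshes lower it by a factor of at most $2$. So $\Psi(q^+)\ge27h^2$, which gives the second bound. □

We now finish the proof of Lemma 2.1. Suppose a channel has $s$ complete epochs. Their scales are $2^jF^0$ for $0\le j<s$. There is at most one more epoch, of scale $2^sF^0=F^0+\sum_{j<s}2^jF^0$. By Lemma 2.4, the sum of $F\,\mathcal E(r)$ over all steps is at most

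$$\frac{9h^2}\eta\Big(F^0+\mu_\kappa+\sum_{j<s}(\mu_\kappa-2^jF^0)\Big).$$

At most $1+\log^+(\mu_\kappa/F^0)$ terms of the last sum are positive, and each is at most $\mu_\kappa$. Summing over the channels, averaging Lemma 2.2 over the steps, and using the bilinearity of $\Lambda$ completes the proof. □

## 3. DISTRIBUTED ALGORITHM FOR PASSIVE COMMODITY MONITORING

We now cast (1) and (2) as a game of the above form. Set

$$\rho=\frac1{\lceil10L/\epsilon\rceil},\qquad Z=\frac m\rho,\qquad h=\lceil\log_2(L+1)\rceil+1 .$$

**Preprocessing.** The *bottleneck* of a path is its smallest capacity. Let $b_{e,i}$ be the largest bottleneck of a path of $\mathcal P_i$ through $e$, or $0$ if there is none. The pair $(e,i)$ is *active* if $b_{e,i}>0$, and from now on only active pairs take part. We have

$$d_ib_{e,i}\le\mathrm{OPT},\tag{4}$$

because the path that defines $b_{e,i}$ can carry $b_{e,i}$ units once its cycles are removed. If no pair is active, then OPT and all outputs are zero. So assume that some pair is active; then $\mathrm{OPT}\ge1$.

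To compute $b_{e,i}$, ignore the links that enter $S_i$ or leave $T_i$. Let $A_j(v)$ be the largest bottleneck of a path of length at most $j$ from $S_i$ to $v$, and let $A'_j(v)$ be the same for paths from $v$ to $T_i$. The empty path has infinite bottleneck. In round $j$, each router computes these two values by the Bellman–Ford recurrence and sends them to its neighbors. After $O(L)$ rounds, both ends of $e=(u,v)$ know

$$b_{e,i}=\max_{0\le j\le L-\ell_e}\min\{A_j(u),\,c_e,\,A'_{L-j-\ell_e}(v)\}.$$

### 3.1 The game

**Agents.** Each link $e$ is a max-agent, simulated by its tail. It chooses numbers $g_{e,i}(j)\ge0$ for $0\le j\le L-\ell_e$, subject to

$$\sum_i|g_{e,i}|/d_i\le c_e .$$

Here $|\cdot|$ denotes the sum of the entries. One should think of $g_{e,i}(j)$ as the profit of the flow that enters $e$ after traveling a length $j$.

For each endpoint $v$ of an active pair $(e,i)$ there is one min-agent $(v,i)$, simulated by $v$. It chooses $y_{v,i}(\theta)\ge0$ for $0\le\theta\le L$, with $|y_{v,i}|\le1$. Its *potential* is $\phi_{v,i}(j)=\sum_{\theta\ge j}y_{v,i}(\theta)$. The possible potentials are exactly the nonincreasing functions from $\{0,\dots,L\}$ to $[0,1]$. Sources are restricted to $\phi\equiv0$ and sinks to $\phi\equiv1$.

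The payoff is

$$\Lambda(g,y)=\sum_{i}\ \sum_{e=(u,v)}\ \sum_j g_{e,i}(j)\big(\phi_{v,i}(j+\ell_e)-\phi_{u,i}(j)\big).\tag{5}$$

**Channels.** Let $J=\{0,\dots,2^{h-1}-1\}$, which contains $\{0,\dots,L\}$. The indices of a channel are the $N=2^h-1$ dyadic intervals $I\subseteq J$. They form a binary tree with $h$ levels, and $I'$ denotes the sibling of $I$. Extend all vectors by zeros, and write $y(I)=\sum_{\theta\in I}y(\theta)$.

Each active pair $(e,i)$, with $e=(u,v)$, has two channels. Both have $a_I=g_{e,i}(I)$.

- The *head channel* joins $e$ to $(v,i)$. It has $w_I=y_{v,i}(I'+\ell_e-1)$ if $I$ is a left child, and $w_I=0$ otherwise. Here $I'+\ell_e-1$ is a translate of $I'$.
- The *tail channel* joins $e$ to $(u,i)$. It has $w_J=-y_{u,i}(J)$, $w_I=y_{u,i}(I')$ if $I$ is a right child, and $w_I=0$ if $I$ is a left child.

For $j<\theta$ in $J$, exactly one left child $I$ has $j\in I$ and $\theta\in I'$. Hence the head channel contributes $\sum_jg_{e,i}(j)\phi_{v,i}(j+\ell_e)$. Likewise, the tail channel contributes

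$$\sum_jg_{e,i}(j)\Big(\sum_{\theta<j}y_{u,i}(\theta)-|y_{u,i}|\Big)=-\sum_jg_{e,i}(j)\phi_{u,i}(j).$$

So the channels represent (5). The intervals of one level are disjoint and $\|a\|_\infty=|g_{e,i}|$, which gives (A1). Setting $g_{e,i}=0$ gives (A2).

We run Figure 2 with $F^0=d_ib_{e,i}/(mk)$ on both channels of $(e,i)$, and with

$$R=\left\lceil\frac{18h^2\,(2+\log_2(Zmk))}{\eta\rho}\right\rceil=O\!\left(\frac L\epsilon\log^6L\,\log\frac{mkL}\epsilon\right).$$

Call a strategy $g_*$ *moderate* if $|g_{*,e,i}|\le Zd_ib_{e,i}$ for all active pairs.

**LEMMA 3.1.**

*(a) Every moderate $g_*$ satisfies $\Lambda(g_*,\bar y)-\rho|g_*|\le(1+\rho)\mathrm{OPT}$.*

*(b) Every $y_*$ satisfies $\Lambda(\bar g,y_*)\ge(1-2\rho L)\mathrm{OPT}$.*

PROOF. There are at most $2mk$ channels, so (4) gives $\sum_\kappa F^0_\kappa\le2\,\mathrm{OPT}$. For moderate $g_*$ we have $\mu_\kappa/F^0_\kappa\le Zmk$ and $\sum_\kappa\mu_\kappa=2|g_*|$. By Lemma 2.1 and the choice of $R$, for every $y_*$,

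$$\Lambda(g_*,\bar y)-\Lambda(\bar g,y_*)\le\rho\,(|g_*|+\mathrm{OPT}).\tag{6}$$

(a) Let $x^\circ$ be optimal for (1). Ignore the links that enter $S_i$ or leave $T_i$, and let $\mathrm{dist}_{i,j}(v)$ be the least $x^\circ$-weight of a path of length at most $j$ from $S_i$ to $v$. The potentials $\phi_{v,i}(j)=\min\{1,\mathrm{dist}_{i,j}(v)/d_i\}$ are nonincreasing in $j$, zero at sources, and one at sinks. They thus define a strategy $y^\circ$. Each potential difference in (5) is at most $x^\circ_e/d_i$, so $\Lambda(\bar g,y^\circ)\le\sum_ec_ex^\circ_e=\mathrm{OPT}$. Now apply (6) with $y_*=y^\circ$.

(b) Take an optimal solution of (2) that uses only simple paths. Let $g^\circ_{e,i}(j)$ be $d_i$ times the flow of commodity $i$ that enters $e$ after a prefix of length $j$. This is a valid strategy, and $|g^\circ|\le L\cdot\mathrm{OPT}$.

Every path of $\mathcal P_i$ through $e$ contains a link of capacity at most $b_{e,i}$. These paths therefore carry at most $mb_{e,i}$ units in total, so $g^\circ$ is moderate. Along each path the potential differences telescope to $1$, so $\Lambda(g^\circ,\bar y)=\mathrm{OPT}$. Now apply (6) with $g_*=g^\circ$. □

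### 3.2 Computing the frequencies

The frequencies are read off the potential differences of $\bar y$. Links of very large cost need separate treatment, because Lemma 3.1(a) covers only moderate strategies. Call an active pair $(e,i)$ *wide* if $c_e>Zb_{e,i}$. The algorithm moves the share of a wide pair to cheaper links nearby.

> 1. Round the potentials of $\bar y$ down to multiples of $\rho$. Send the results $\tilde\phi_{v,i}(j)$ to the neighbors, one value of $j$ per round.
> 2. For each active pair $(e,i)$, with $e=(u,v)$, let
> $$\xi_{e,i}=\max\Big\{0,\ \max_{0\le j\le L-\ell_e}\big(\tilde\phi_{v,i}(j+\ell_e)-\tilde\phi_{u,i}(j)\big)-2\rho\Big\}.$$
> 3. By forwarding maxima for $L$ rounds, each link $e$ learns $\sigma_e$. This is the largest value of $d_ib_{e',i}\xi_{e',i}$ over the wide pairs $(e',i)$ whose tail is within $L$ communication hops of the tail of $e$.
> 4. Output
> $$x_e=\frac1{1-2\rho L}\Big(\max_{i:\,(e,i)\text{ not wide}}d_i\xi_{e,i}+\frac{L\sigma_e}{c_e}\Big).$$

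*Figure 3: Computing the frequencies. An empty maximum is zero.*

A value in line 3 is sent as its three factors, with $\xi$ given as a multiple of $\rho$. It thus takes three words.

**LEMMA 3.2.** *The vector $x$ is feasible for (1) and costs at most $(1+\epsilon)\mathrm{OPT}$.*

PROOF. Let $p\in\mathcal P_i$. Since $1/\rho$ is an integer, the rounded potentials are still $0$ at sources and $1$ at sinks. Telescoping over the at most $L$ links of $p$ gives $\sum_{e\in p}\xi_{e,i}\ge1-2\rho L$.

The first term of line 4 accounts for the links of $p$ that are not wide for $i$. If $p$ has wide links, let $e'$ be one with the largest $\xi_{e',i}$. The cheapest link $e$ of $p$ has $c_e\le b_{e',i}$, and its tail is within $L$ hops of the tail of $e'$. Hence $L\sigma_e/c_e\ge Ld_i\xi_{e',i}$, which accounts for all the wide links of $p$. Therefore $\sum_{e\in p}x_e\ge d_i$.

For the cost, put $\hat c_{e,i}=\min\{c_e,Zb_{e,i}\}$. On each link $e$, choose a commodity $i$ that maximizes $\hat c_{e,i}d_i\xi_{e,i}$. If this maximum is positive, set $g_{*,e,i}(j)=\hat c_{e,i}d_i$ at one index $j$ that attains the maximum in line 2. Set all other entries to zero. This strategy is valid and moderate. At each chosen entry, the unrounded potential difference is at least $\xi_{e,i}+\rho$. So Lemma 3.1(a) gives

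$$\sum_e\max_i\hat c_{e,i}d_i\xi_{e,i}\le(1+\rho)\mathrm{OPT}.\tag{7}$$

Inequality (7) bounds the cost of the first terms of line 4. Applied to a single wide pair, it also gives $\sigma_e\le(1+\rho)\mathrm{OPT}/Z$. Since $mL/Z=\rho L\le\epsilon/10$,

$$\sum_ec_ex_e\le\frac{(1+\rho)(1+\rho L)}{1-2\rho L}\,\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}.\qquad\square$$

### 3.3 Computing the responses in near-linear time

Only this subsection assumes unit lengths. The responses are then quadratic programs on trees, a known tractable class [14]. We include the short argument.

**LEMMA 3.3.** *With unit lengths, a step of Figure 2 takes $O(mkL\log(kL))$ operations in total and $O(kL\log(kL))$ space per link.*

PROOF. Each response is a problem of the form

$$\min\sum_IQ_I(u(I))\qquad\text{s.t.}\quad u\ge0,\quad|u|\le c,$$

where $u$ is indexed by the leaves of a binary tree and $I$ ranges over its nodes. The $Q_I$ are convex quadratics, strictly convex at the leaves. For a link, the variables are $g_{e,i}(j)/d_i$, and we join the trees of the commodities by a balanced tree with $Q_I=0$. For an inner min-agent, every interval occurs in its objective, because it has both a head channel and a tail channel. Leaves outside the allowed range are deleted. Sources and sinks have nothing to compute.

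Consider the problem on the subtree of $I$, with the constraint $|u|\le c$ dropped and the term $-\lambda u(I)$ added. Let $U_I(\lambda)$ be the value of $u(I)$ at its unique minimizer. At a leaf, $U_I$ is zero up to one breakpoint and then grows linearly. At an internal node, let $U$ be the sum of the functions of the children. The optimality conditions give

$$U_I\big(\lambda+Q_I'(U(\lambda))\big)=U(\lambda).$$

The map $\lambda\mapsto\lambda+Q'_I(U(\lambda))$ is an increasing piecewise linear bijection whose breakpoints are among those of $U$. So $U_I$ is continuous, nondecreasing, piecewise linear, and zero for small $\lambda$. It has at most one breakpoint per leaf below $I$.

We compute these functions bottom-up by merging sorted lists of breakpoints. At the root, take $\lambda=0$ if $U_{\rm root}(0)\le c$. Otherwise take $\lambda<0$ with $U_{\rm root}(\lambda)=c$. Inverting the bijections top-down then gives a point that satisfies the optimality conditions of the original problem.

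The time and space are proportional to the number of leaves times the depth. This is $O(kL\log(kL))$ for a link, and $O(L\log L)$ for each of the at most $2mk$ min-agents. All remaining work in a step is $O(N)=O(L)$ per channel. □

## 4. DISTRIBUTED ALGORITHM FOR MAXIMUM MULTICOMMODITY FLOWS

The strategy $\bar g$ from Section 3.1 obeys the capacities but need not conserve flow. Two sweeps repair this, for all commodities in parallel. We say that an amount $g_{e,i}(j)$ *departs* from the tail of $e$ at time $j$ and *arrives* at its head at time $j+\ell_e$. The *stock* of a router at time $j$ is the total that arrives at times $\le j$, minus the total that departs at times $<j$.

> 1. Round $\bar g$ down to multiples of $\gamma=\rho/(mk)$, obtaining $g^1$.
> 2. **Forward sweep**, defining $g^2\le g^1$. For $j=0,\dots,L$:
>    - A source keeps all its departures at time $j$.
>    - An inner router does the same if its stock under $g^2$ covers them. Otherwise it is *short* at time $j$, and it reduces these departures until their total equals its stock.
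> 3. **Backward sweep**, defining $g^3\le g^2$. Each inner router starts with a debt $\delta_{L+1}=0$. For $j=L,\dots,0$:
>    - A sink keeps all its arrivals at time $j$.
>    - An inner router adds its $g^3$-departures at time $j$ to $\delta_{j+1}$. It keeps as much of its $g^2$-arrivals at time $j$ as possible, up to this amount. The uncovered remainder is $\delta_j$.
> 4. Link $e$ outputs $|g^3_{e,i}|/d_i$ as its flow of commodity $i$.

*Figure 4: Computing the flow.*

Reductions are made greedily, link by link, so all amounts remain multiples of $\gamma$. They are at most $CD$, so each fits in a word. Since $\ell_e\ge1$, each decision depends only on decisions made for earlier values of $j$ in the same sweep. A sweep thus takes $O(L)$ rounds with $O(k)$ words per link in each round.

**LEMMA 4.1.** *The outputs of Figure 4 are the link totals of a feasible solution of (2) with profit at least $\mathrm{OPT}/(1+\epsilon)$.*

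PROOF. We first show that $\delta_0=0$ at every inner router. Suppose not, and let $j\ge1$ be the least index with $\delta_j=0$. Then $\delta_0$ equals the $g^3$-departures before time $j$ minus the $g^2$-arrivals before time $j$. This is at most zero, because $g^3\le g^2$ and the forward sweep never spends more than the stock. This is a contradiction.

Now form the acyclic graph on the pairs $(v,j)$ with $0\le j\le L$. For $e=(u,v)$, put $g^3_{e,i}(j)$ on the arc $(u,j)\to(v,j+\ell_e)$. For an inner router $v$, put its debt $\delta_j$ on a waiting arc $(v,j-1)\to(v,j)$. By line 3 and $\delta_0=\delta_{L+1}=0$, this flow is conserved at all copies of inner routers. It therefore decomposes into paths that project to members of $\mathcal P_i$. Dividing by $d_i$ gives a solution of (2), which obeys the capacities because $g^3\le\bar g$. Its profit $\Pi$ is the total that arrives at the sinks under $g^3$, or equivalently under $g^2$.

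To bound $\Pi$, define a strategy $y_*$ as follows. If an inner router $v$ is never short for commodity $i$, let $y_{*,v,i}=0$. Otherwise put a unit mass at the last time $\theta$ at which it is short. Its $g^2$-arrivals and $g^2$-departures at times $\le\theta$ are then equal, so its terms in $\Lambda(g^2,y_*)$ cancel. Hence $\Lambda(g^2,y_*)=\Pi$.

An entry of $g^1-g^2$ is positive only if its tail is short at its time of departure. The tail's potential is then $1$, so the corresponding difference in (5) is at most $0$. Hence $\Lambda(g^2,y_*)\ge\Lambda(g^1,y_*)$.

Line 1 changes at most $mkL$ entries, each by at most $\gamma$. So it changes $\Lambda$ by at most $\rho L\le\rho L\cdot\mathrm{OPT}$. With Lemma 3.1(b), we get

$$\Pi\ge(1-3\rho L)\,\mathrm{OPT}\ge\frac{\mathrm{OPT}}{1+\epsilon}.\qquad\square$$

**Proof of Theorem 1.1.** Lemmas 3.2 and 4.1 give feasibility and the approximation ratio. Tail channels are internal to a router, and each link carries at most $k$ head channels. By Lemma 2.1, the game therefore takes $2R$ rounds with $O(k)$ words per link in each round. The preprocessing and Figures 3 and 4 add $O(L)$ such rounds, $O(mkL)$ operations, and $O(kL)$ space. Lemma 3.3 gives the space and computation bounds for unit lengths. □

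## 5. A LOWER BOUND ON THE CONVERGENCE TIME

We now prove Theorem 1.2. Let $k$ be the largest odd integer not exceeding $1/(5\epsilon)$, so that $k\ge19$. The network is a directed path with $k(L-1)+1$ links of unit length. For $0\le j\le k$, let $e_j$ be link number $j(L-1)+1$. Commodity $i\in\{1,\dots,k\}$ has $d_i=1$ and runs from the tail of $e_{i-1}$ to the head of $e_i$. Its only path has exactly $L$ links, and commodities $i$ and $i+1$ share $e_i$.

For $\alpha,\beta\in\{1,3\}$, the instance $G_{\alpha,\beta}$ has $c_{e_0}=\alpha$, $c_{e_k}=\beta$, and all other capacities equal to $3$. In every case $\mathrm{OPT}\le3(k+1)/2\le2k$. So a $(1+\epsilon)$-approximation has additive error less than $1/2$.

**Flows.** Let $f_i$ be the flow of commodity $i$ in such an approximation. Two consecutive commodities carry at most $3$ together.

In $G_{3,3}$, the odd commodities alone can route $3(k+1)/2$. For odd $i$, pairing up the other commodities bounds the total flow by $f_i+3(k-1)/2$. Hence $f_i>5/2$ for odd $i$, and so $f_i<1/2$ for even $i$.

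In $G_{1,1}$, sending $1$ for each odd commodity and $2$ for each even one gives $(3k-1)/2$. For even $i$, pairing up the commodities other than $1$, $i$ and $k$ bounds the total by $f_i+2+3(k-3)/2$. Hence $f_i>3/2$ for even $i$.

So every even commodity has different flows in these two instances.

**Monitoring.** For $1\le j\le k-1$, let $X_j$ be the total frequency on the links strictly between $e_{j-1}$ and $e_{j+1}$. For $j\le k-2$, the constraint of commodity $j+1$ implies $X_j+X_{j+1}\ge1$.

In $G_{1,3}$, frequency $1$ on $e_0,e_2,\dots,e_{k-1}$ is feasible and costs $1+3(k-1)/2$. Let $j$ be odd. The $(k-1)/2$ commodities $2,4,\dots,j-1$ and $j+2,j+4,\dots,k$ have link-disjoint paths. These paths avoid both $e_0$ and the links counted in $X_j$. So any feasible solution costs at least $3(k-1)/2+3X_j$, and a $(1+\epsilon)$-approximation has $X_j<1/2$.

By symmetry, in $G_{3,1}$ we have $X_j<1/2$ for even $j$. So the pair $(X_j,X_{j+1})$ cannot be the same in these two instances.

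**Conclusion.** Take $j=(k-1)/2$. For each problem we have two instances that differ only at $e_0$ and $e_k$. Correct outputs on them must differ on some link between $e_{j-1}$ and $e_{j+2}$. All such links are $\Omega(kL)=\Omega(L/\epsilon)$ hops away from both $e_0$ and $e_k$, so that many rounds are needed. If a randomized algorithm succeeds with probability above $1/2$, some choice of its random bits succeeds on both instances, and the same argument applies. □
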